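# When Can a Manipulator Track Exactly without Bounds on Model or Noise? A Finite-Spectrum Criterion and a Sensor Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive robust controllers can make a manipulator track a trajectory without a bound on the model error. We determine what remains achievable when the sensor noise also has no known bound, and torque and errors must stay bounded under every bounded noise and disturbance. We consider fully actuated robots with uniformly bounded inertia, controlled in continuous time by ideal actuators.

The main result concerns robots whose inertia and gravity terms are trigonometric polynomials with unknown coefficients and frequencies in a known set. Suppose that position and velocity are measured and that the reference keeps moving in every direction. Then a controller that recovers exact tracking whenever noise and disturbance cease exists if and only if the frequency set is finite. Rigid revolute arms meet this condition, while the model class of a periodic Radial Basis Function (RBF) kernel does not.

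We also treat the case with no model structure and a persistent disturbance. There, guaranteeing a prescribed noise-free position accuracy is possible exactly when velocity is measured. Guaranteeing velocity accuracy or exact tracking is possible exactly when acceleration is measured as well. Position accuracy $\epsilon$ under velocity noise $\sigma$ costs a worst-case torque of order $\sigma^2/\epsilon$ as $\epsilon\to0$.

## I. Introduction

Robots are increasingly controlled with dynamics models learned from data. Such models seldom come with a reliable error bound, which classical robust inverse dynamics control needs in order to size its compensating term [1, Sec. 8.5.3].

Many methods dispense with this bound. They include adaptive bounding [2], $\lambda$-tracking [3], funnel control [4], barrier-function sliding modes [5], deadzone-adapted disturbance suppression [6], [7] and prescribed performance control [8]. Abdelwahab, Giacomuzzo, Dalla Libera and Carli [9] raise the robust gain when a Lyapunov function fails to decrease outside a boundary layer, and apply this rule to a black-box Gaussian process model. A later scheme uses the posterior variance instead [10].

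Prior knowledge has not disappeared from these designs, because their accuracy guarantees rely on the sensors. To our knowledge, they require measurements that are exact, noise that is smooth enough to be absorbed into the reference, or noise that is small compared with a design tolerance. The standard modifications of parametric adaptive control involve a similar compromise: they either use a bound or lose exact convergence [11]. It is therefore natural to ask whether unknown uncertainty can be handled with no bound at all, and whether the answer depends on using a black-box or a physics-informed model.

We answer both questions. Call a controller *safe* if torque and errors remain bounded under all bounded noises and disturbances. For fully actuated robots satisfying the standard conditions of Assumption 1, we prove the following.

- **Model classes (Theorem 9).** Let position and velocity be measured, and let the reference keep moving in every direction. Let inertia and gravity be trigonometric polynomials with frequencies in $\Lambda$. A safe controller that tracks exactly once the perturbations cease exists if and only if $\Lambda$ is finite.
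- **Sensors (Theorem 7).** Assume no structure, and allow any bounded disturbance. A safe controller can guarantee a prescribed noise-free accuracy in position, or in velocity, if and only if the next derivative is also measured. Exact tracking is possible if and only if acceleration is measured. The extra sensor may have arbitrarily large bounded noise.
- **Torque (Corollary 8).** In the latter setting, with position and velocity sensors, a simple adaptive law attains the optimal torque order $\sigma^2/\epsilon$.

The constructions are global, and the impossibility statements cover every causal controller. This separates them from classical drift and bursting examples, which concern particular families of algorithms [12], [13]. Limits valid for all feedback laws are known for nonlinear growth in discrete time [14], [15], but they have a different cause. The closest precedents for our negative results are the noise limitations of prescribed-time algorithms [16] and the obstruction to linear repetitive control with infinitely many harmonics [17].

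The constructions use several known tools: complementary filtering [18], dead zones [3], [6], a Lyapunov function with a normalized cross term [19], the sliding variable of [20], and acceleration-free identification [21]. That output accuracy needs only a Lipschitz reference was shown in [22] for a different class of systems.

Section II sets up the problem. Section III treats unstructured uncertainty, Section IV proves the criterion on model classes, and Section V concludes.

## II. Problem Formulation

We consider the dynamics
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q,\dot q)=\tau+d,\tag{1}$$
where

- $q\in\mathbb R^N$ is the configuration and $\tau$ is the torque;
- $M$ is the inertia matrix, symmetric and of class $C^2$;
- $C$ is built from the Christoffel symbols of $M$, so that $\dot M=C+C^T$;
- $g$ is locally Lipschitz and collects gravity and friction;
- $d(t)$ is a disturbance.

**Assumption 1.** There are positive constants $m_1,m_2,c,\Phi$, not available to the controller, such that for all $q,v$
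$$m_1I\le M(q)\le m_2I,\qquad \|C(q,v)\|\le c\|v\|,\qquad \|g(q,v)\|\le\Phi(1+\|v\|).$$

**Assumption 2.** The reference $q_d$ is a given $C^2$ function with $\|\dot q_d\|,\|\ddot q_d\|\le Q_M$.

Both assumptions hold throughout, and *robot* means a system (1) satisfying Assumption 1. With $e=q_d-q$, the controller receives
$$y_i=e^{(i)}+\nu_i,\qquad i=0,\dots,s.\tag{2}$$
Thus $s=0$ means position sensing, $s=1$ adds velocity, and $s=2$ adds acceleration. The *perturbations* $d,\nu_0,\dots,\nu_s$ are bounded measurable functions with unknown bounds. We write $\sigma_i=\limsup_{t\to\infty}\|\nu_i(t)\|$. Bounds on torques and accelerations are understood almost everywhere.

A *record* on $[0,T)$, $0<T\le\infty$, consists of the measurements, the torque and any internal controller variables. A *controller* is a set of records with one property: a record on $[0,T)$ belongs to the set if and only if its restrictions to all shorter intervals $[0,T')$ do. This covers time-varying, hybrid, learning and set-valued laws. A *run* is a solution of (1)–(2) whose record belongs to the controller. It is *complete* if $T=\infty$.

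A controller is **safe** on a robot if, for every initial state and all perturbations, a run exists and every run extends to a complete run with $e,\dot e,\tau$ bounded.

We study three goals, where $\epsilon>0$:

- $(P_\epsilon)$: $\limsup_{t\to\infty}\|e\|\le\epsilon$;
- $(V_\epsilon)$: $\limsup_{t\to\infty}\|\dot e\|\le\epsilon$;
- $(E)$: $e\to0$ and $\dot e\to0$.

Convergence to a boundary layer around a stable sliding subspace, as sought in [9], implies $(V_\epsilon)$ with $\epsilon$ proportional to the width of the layer.

## III. Adaptive Robust Control with Noisy Sensors

Define
$$\Psi(x)=\sqrt{1+\|x\|^2}-1,\qquad \phi=\nabla\Psi,\qquad \operatorname{sg}z=\frac{z}{\|z\|+\exp(-t)}.$$
Direct computation gives $\|\phi\|,\|D\phi\|,\|\operatorname{sg}z\|\le1$ and
$$\frac{\Psi}{1+\Psi}\le\|\phi\|^2\le2\Psi,\qquad z^T\operatorname{sg}z\ge\|z\|-\exp(-t).\tag{3}$$
Moreover, if $\dot x=-\phi(x)+f(t)$ with $f$ bounded and $f\to0$, then $x\to0$, as one sees by differentiating $\|x\|$.

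### A. Position and velocity sensors

Fix $\lambda>0$ and merge the two measurements through
$$\dot{\hat e}=y_1+\lambda(y_0-\hat e),\qquad \hat e(0)=y_0(0).\tag{4}$$
The error $\delta=\hat e-e$ obeys $\dot\delta=-\lambda\delta+\lambda\nu_0+\nu_1$, with $\delta(0)=\nu_0(0)$. Hence, for any positive $W\ge2(\lambda\sup\|\nu_0\|+\sup\|\nu_1\|)$,
$$\|\delta\|\le\frac W{2\lambda},\qquad\|\dot\delta\|\le W,\qquad\limsup\|\delta\|\le\sigma_0+\frac{\sigma_1}\lambda.\tag{5}$$
The error in $\hat e$ may be large, but it is Lipschitz. A finite gain can therefore bring $\hat e$ into any dead zone, even one much narrower than the noise.

Let $\hat\tau$ be any bounded measurable feedforward, for instance the torque predicted along $q_d$ by a learned model. With $x=\hat e$, $\epsilon\in(0,1]$, $k_\rho>0$ and $\rho(0)\ge1$, set
$$\tau=\hat\tau+\rho^2\phi(x)+\rho y_1,\tag{6}$$
$$\dot\rho=k_\rho\min\big\{1,\ (\|x\|/\epsilon-1)_++(\|y_1\|-\rho)_+\big\}.\tag{7}$$

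We analyze a more general loop, which is needed again in Section IV. Let $r$ be a $C^2$ reference and $v=\dot r-\dot q$. Suppose that
$$\begin{gathered}\dot x=v+w,\qquad\tau=\tau_a+\rho^2\phi(x)+\rho(v+\nu),\\ \|w\|,\|\nu\|\le W,\qquad\rho\ge1,\qquad0\le\dot\rho\le k_\rho,\\ \dot\rho=k_\rho\ \text{ whenever }\ \|x\|\ge2\ \text{ or }\ \|v\|\ge\rho+W+1.\end{gathered}\tag{8}$$
Then (1) becomes
$$M\dot v+Cv=h-\rho^2\phi(x)-\rho(v+\nu),\tag{9}$$
where $h=M\ddot r+C\dot r+g-d-\tau_a$. We have $\|h\|\le L(1+\|v\|)$ with
$$L(t)=m_2\|\ddot r\|+(c\|\dot r\|+\Phi)(1+\|\dot r\|)+\|d\|+\|\tau_a\|.$$

**Lemma 3.** Let (8) hold on $[0,T)$ with $\rho\le\bar\rho$ and $L\le\bar L$. Then $x,v,\tau$ are bounded on $[0,T)$. The bound depends only on the constants of Assumption 1, on $\bar\rho,\bar L,W,k_\rho$, and on bounds for $x(0),v(0)$.

*Proof.* By (9), the derivative of $v^TMv$ is at most a constant times $1+v^TMv$. An interval on which $\|v\|\ge\bar\rho+W+1$ has length at most $\bar\rho/k_\rho$, since $\dot\rho=k_\rho$ there. Gronwall's inequality on these intervals bounds $v$, and hence $\dot x$. Intervals on which $\|x\|\ge2$ obey the same length bound, so $x$ is bounded. The bound on $\tau$ follows from (8). ∎

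**Lemma 4.** There is $K\ge1$, depending only on $m_1,m_2,c$, with the following property. Suppose that (8) holds on $[0,\infty)$ and that
$$\rho\ge K(L+L/W+W+k_\rho)\quad\text{for all }t\ge t_0.\tag{10}$$
Then there is $\rho_b\ge\rho(t_0)$ such that
$$\|v\|+\rho\|x\|\le KW\quad\text{whenever }\rho>\rho_b.\tag{11}$$
The number $\rho_b$ depends only on $m_1,m_2,c,W,k_\rho$ and on bounds for $\rho,x,v$ at $t_0$.

*Proof.* Let $\gamma=1/(2(1+m_2+c))$, $p=\rho\phi(x)$ and $Z^2=\|v\|^2+\|p\|^2$. Define
$$V_0=\tfrac12v^TMv+\rho^2\Psi(x),\qquad U=\frac{V_0+\gamma p^TMv}{\rho^2}.$$
By (3), $|\gamma p^TMv|\le\frac14(\|p\|^2+v^TMv)\le\frac12V_0$. Thus $\frac12V_0\le\rho^2U\le\frac32V_0$.

Using (9) and $\dot M=C+C^T$, we obtain
$$\begin{aligned}\rho^2\dot U={}&-\rho\|v\|^2-\gamma\rho\|p\|^2-\gamma\rho\,p^Tv+\gamma\rho(v+w)^TD\phi\,Mv+\gamma p^TC^Tv\\&+\rho\,p^Tw+(v+\gamma p)^T(h-\rho\nu)-\frac{\dot\rho}\rho\big(v^TMv+\gamma p^TMv\big).\end{aligned}$$
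Since $\|p\|\le\rho$, we have $|p^TC^Tv|\le c\rho\|v\|^2+L\|p\|\|v\|$. Together with $\gamma(m_2+c+\frac12)\le\frac12$, this gives
$$\rho^2\dot U\le-\tfrac\gamma2\rho Z^2+(3\rho W+2L)Z+(2L+k_\rho)Z^2.$$
If $K\ge8/\gamma$, then (10) yields
$$\rho^2\dot U\le-\tfrac\gamma4\rho Z^2+5\rho WZ\le-\tfrac\gamma8\rho Z^2+\tfrac{50}\gamma\rho W^2.$$
The function $f(U)=U/(1+U)$ is increasing and concave, with $f(0)=0$. By (3), $f(U)\le\frac34m_2\|v\|^2/\rho^2+\frac32\|\phi\|^2$. Hence there are $a_1,a_2>0$, depending only on $m_2,c$, such that
$$\dot U\le-a_1\rho f(U)+a_2W^2/\rho.$$

Put $\bar U=4a_2W^2/(a_1\rho^2)$. If $K^2\ge4a_2/a_1$, then $\bar U\le1$ by (10). Whenever $U\ge\bar U$ we have $f(U)\ge\bar U/2$, and so $\dot U\le-\frac12a_1\rho f(U)$. In particular $U\le U_*$ for $t\ge t_0$, where $U_*\ge1$ is any upper bound for $U(t_0)$.

Choose $\rho'\ge\rho(t_0)$ with $a_1\rho'\ge2(1+U_*)(2k_\rho+1)$. While $\rho\ge\rho'$ and $U>\bar U$,
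$$\frac d{dt}\log\frac U{\bar U}\le-\frac{a_1\rho}{2(1+U_*)}+2k_\rho\le-1.$$
At the first time $t\ge t_0$ with $\rho=\rho'$, this logarithm is at most $T_*=\log\big(a_1\rho'^2U_*/(4a_2W^2)\big)$. Therefore $U\le\bar U$ whenever $\rho>\rho_b:=\rho'+k_\rho T_*$.

At such times $V_0\le8a_2W^2/a_1$ and $\Psi\le2$, so $\|x\|^2=\Psi(\Psi+2)\le4\Psi$. This proves (11) for $K$ large enough. ∎

**Proposition 5.** The controller (4), (6), (7) is safe on every robot, and $\rho$ converges. Moreover,
$$\limsup_{t\to\infty}\|e\|\le\epsilon+\sigma_0+\sigma_1/\lambda,\tag{12}$$
$$\sup_{t\ge0}\|\tau\|\le K_1W^2/\epsilon+K_2.\tag{13}$$
Here $K_1$ depends only on $m_1,m_2,c$. The constant $K_2$ is independent of $\epsilon$ and depends on the perturbations only through $W$ and $\sup\|d\|$.

*Proof.* The closed loop is a locally Lipschitz Carathéodory system. It satisfies (8) with $r=q_d$, $w=\dot\delta$, $\nu=\nu_1$, $\tau_a=\hat\tau$, and $L\le\bar L$ for a constant $\bar L$. Since $\rho\le\rho(0)+k_\rho t$, Lemma 3 excludes finite escape.

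Let $\rho_a=\max\{\rho(0),K(\bar L+\bar L/W+W+k_\rho)\}$. Until $\rho$ reaches $\rho_a$, Lemma 3 bounds the state independently of $\epsilon$. Lemma 4 then gives (11) with some $\rho_b\ge\rho_a$ independent of $\epsilon$. By (7) and (11), $\dot\rho=0$ whenever $\rho$ exceeds
$$\bar\rho=\max\{\rho_b,\ KW/\epsilon,\ (K+1)W\}.$$
Hence $\rho\le\bar\rho$, and Lemma 3 and (5) give safety.

Now $x$ is Lipschitz and $\min\{1,(\|x\|/\epsilon-1)_+\}$ is integrable. Barbalat's lemma gives $\limsup\|x\|\le\epsilon$, and (12) follows from (5).

While $\rho\le\rho_b$, Lemma 3 bounds $\tau$ independently of $\epsilon$. Afterwards (11) gives $\|\tau-\hat\tau\|\le\bar\rho(K+1)W$. This proves (13). ∎

### B. Adding an acceleration sensor

For $s=2$, a second-order filter turns all the noise into an admissible change of reference, and a classical law in the style of [2], [20] applies. From any initial values, let
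$$\begin{gathered}\ddot x=y_2+2\lambda(y_1-\dot x)+\lambda^2(y_0-x),\qquad z=\dot x+\phi(x),\\ \tau=\hat\tau+\rho(z+\operatorname{sg}z),\qquad\dot\rho=k_\rho z^T(z+\operatorname{sg}z).\end{gathered}\tag{14}$$

**Proposition 6.** The controller (14) is safe on every robot. If the noises tend to zero, it achieves $(E)$ for every bounded $d$.

*Proof.* The error $\delta=x-e$ satisfies
$$\ddot\delta+2\lambda\dot\delta+\lambda^2\delta=\nu_2+2\lambda\nu_1+\lambda^2\nu_0.$$
Thus $\delta,\dot\delta,\ddot\delta$ are bounded, and they tend to zero if the noises do. With $r=q_d+\delta$ we have $z=\dot r+\phi(x)-\dot q$, and
$$M\dot z+Cz=h_1-d-\tau,\qquad h_1=M(\ddot r+D\phi\,\dot x)+C(\dot r+\phi)+g.\tag{15}$$
Since $\dot x=z-\phi$, there is a constant $H$ with $\|h_1-d-\hat\tau\|\le H(1+\|z\|)$. For $V=\frac12z^TMz+(\rho-H-1)^2/(2k_\rho)$, (3) gives
$$\dot V\le-\|z\|+(H+1)\exp(-t).$$
So the solution is complete, $z,\rho,\tau,\dot z$ are bounded, and $z$ is integrable. Hence $z\to0$, and then $x,\dot x\to0$. Both claims follow from $e=x-\delta$. ∎

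### C. These sensors are necessary

**Theorem 7.** Fix one of the three goals. Consider controllers that are safe on every robot and meet this goal on every complete noise-free run, for every bounded $d$.

(i) For $(P_\epsilon)$, such a controller exists if and only if $s\ge1$.

(ii) For $(V_\epsilon)$ and for $(E)$, such a controller exists if and only if $s=2$.

The impossibility statements hold even for a controller designed for a single, exactly known robot.

*Proof.* Existence follows from Propositions 5 and 6. For the converse, fix a robot and such a controller with $s\le1$.

Let $b,\dot b$ be bounded, with $\dot b$ Lipschitz. Consider a complete run with $d=0$, $\nu_0=b$ and, if $s=1$, $\nu_1=\dot b$. By safety, $\dot q,\tau,\ddot q$ are bounded. Therefore $q-b$ solves (1) with the same torque and some bounded disturbance. Its noise-free measurements are the recorded ones, so it is also a run. Consequently *$e+b$ meets the goal*.

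Suppose that $b$ eventually equals a constant plus a sinusoid of amplitude $A$ and frequency $\omega$ along a unit vector $u$. Let $R=\limsup\|\ddot e\|$. Over three consecutive extrema, the second difference of $b$ has norm $4A$, while that of $e$ is asymptotically at most $R\pi^2/\omega^2$. Over two consecutive extrema of $\dot b$, the difference of $\dot b$ has norm $2A\omega$, while that of $\dot e$ is asymptotically at most $R\pi/\omega$. Hence
$$(P_\epsilon)\ \Rightarrow\ R\ge\frac{4(A-\epsilon)\omega^2}{\pi^2},\qquad(V_\epsilon)\ \Rightarrow\ R\ge\frac{2(A\omega-\epsilon)\omega}\pi.\tag{16}$$
Goal $(E)$ implies both inequalities with $\epsilon=0$.

Take $\omega_j\uparrow\infty$ and choose

- $A_j=2\epsilon$ for $(P_\epsilon)$ with $s=0$;
- $A_j=2\epsilon/\omega_j$ for $(V_\epsilon)$;
- $A_j=\omega_j^{-3/2}$ for $(E)$.

In each case the lower bounds $R_j$ given by (16) tend to infinity.

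We now build a run in stages, starting from $T_1=0$. Given the run on $[0,T_j)$, continue the noise by
$$b(t)=A_j\big(1-\cos\omega_j(t-T_j)\big)u,\qquad t\ge T_j,$$
and extend the run to a complete one. By (16), we can choose $T_{j+1}\ge T_j+1$, a whole number of periods after $T_j$, such that $\|\ddot e\|\ge R_j/2$ on a subset of $[T_j,T_{j+1})$ of positive measure. Since $b=\dot b=0$ at $T_{j+1}$, the construction can be repeated.

The union of the stages is a complete run with $d=0$. The noise in the available sensors is bounded, and in case $(E)$ it tends to zero. Yet $\ddot e$ is unbounded, which by (1) contradicts safety. ∎

**Corollary 8.** Let $s=1$, and fix a robot, an initial state and $\sigma>0$. Consider safe controllers that meet $(P_\epsilon)$ on all complete noise-free runs, for every bounded $d$. Measure each one by its worst peak torque over runs with $d=0$, $\|\nu_0\|\le\sigma/\lambda$ and $\|\nu_1\|\le\sigma$. As $\epsilon\to0$, the infimum $\tau^*$ of this quantity satisfies
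$$\frac{m_1}{\pi^2}\frac{\sigma^2}\epsilon-O(1)\ \le\ \tau^*\ \le\ 16K_1\frac{\sigma^2}\epsilon+O(1).$$
The upper bound is achieved without knowing the robot or $\sigma$.

*Proof.* The upper bound is (13) with $W=4\sigma$.

For the lower bound take $b=2\epsilon\cos(\sigma t/(2\epsilon))u$, which is admissible for small $\epsilon$. Then $\limsup\|e\|\le3\epsilon$, and (16) gives $R\ge\sigma^2/(\pi^2\epsilon)$. Taylor's formula gives $\limsup\|\dot e\|\le6\epsilon/\ell+R\ell/2$ for every $\ell>0$, so $\limsup\|\dot e\|^2\le12\epsilon R$.

By (1), $\|\tau\|\ge m_1\|\ddot e\|-K_3(1+\|\dot e\|^2)$, where $K_3$ depends only on the robot and $Q_M$. Thus $\limsup\|\tau\|\ge(m_1-12K_3\epsilon)R-K_3$, which proves the claim. ∎

## IV. Black-Box and Physics-Informed Model Classes

The obstruction in Theorem 7 uses a persistent time-varying disturbance. The error of a learned model is instead a fixed function of the motion, and one might hope to learn it online. We now determine when exact tracking is possible in this situation, using the usual sensors, $s=1$.

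Let $\Lambda\subset\mathbb Z^N$ satisfy $0\in\Lambda=-\Lambda$. Let $\mathcal R(\Lambda)$ be the set of robots for which the entries of $M(q)$ and of $g=g(q)$ are real trigonometric polynomials with frequencies in $\Lambda$. The coefficients are restricted only by $M(q)>0$. Assumption 1 then holds automatically.

These classes arise from kernels. The reproducing kernel Hilbert space of a stationary periodic kernel $\sum_{k\in\Lambda}w_k\cos k^T(q-q')$, with summable $w_k>0$, contains every trigonometric polynomial with frequencies in $\Lambda$. The periodic RBF kernel has $\Lambda=\mathbb Z^N$. Kernels that are polynomial in $\cos q_i$ and $\sin q_i$, as used for revolute joints in [23], [24], involve only finitely many frequencies.

We call a controller **exact on $\mathcal R(\Lambda)$** if, for every robot in the class, it is safe and achieves $(E)$ on each complete run whose perturbations vanish after a finite time.

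**Theorem 9.** Let $s=1$.

(i) If $\Lambda$ is finite, then for all $\epsilon,\lambda>0$ there is a controller that is exact on $\mathcal R(\Lambda)$. Its design uses only $\Lambda,Q_M,\epsilon,\lambda$. It is safe and satisfies (12) on every robot, including those outside $\mathcal R(\Lambda)$.

(ii) If $\Lambda$ is infinite and $\limsup_{t\to\infty}|u^T\dot q_d|>0$ for every $u\ne0$, then no controller is exact on $\mathcal R(\Lambda)$.

The condition in (ii) holds, for example, when the joints follow nonconstant sinusoids of distinct frequencies.

### A. Finite spectrum

The controller occasionally adds a short test motion of small amplitude to the reference. A failed test raises the gain, and bounded noise can cause only finitely many failures. A passed noise-free test shows that the gain already dominates the unknown coefficients.

Let $\Theta$ be the finite-dimensional space of pairs $\theta=(M,g)$ with frequencies in $\Lambda$, where $M$ is symmetric but not necessarily positive. We use the Euclidean norm of the Fourier coefficients, which is invariant under translations of $q$. For a $C^1$ curve $\zeta$ on $[0,1]$, put
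$$I_\theta[\zeta](t)=\big[M(\zeta)\dot\zeta\big]_0^t+\int_0^t\big(g(\zeta)-C(\zeta,\dot\zeta)^T\dot\zeta\big).\tag{17}$$
This expression is linear in $\theta$. Since $\dot M=C+C^T$, it is the integral of the torque that produces $\zeta$.

**Lemma 10.** There are a smooth curve $\beta$ supported in $(0,1)$ with $\|\beta\|\le\epsilon/2$, and constants $0<\mu\le\min\{1,\epsilon\}$ and $\kappa>0$, such that
$$\|\theta\|\le\kappa\max_{[0,1]}\|I_\theta[\zeta]\|\qquad\text{for all }\theta\in\Theta$$
whenever $\|\zeta-q_0-\beta\|\le\mu$ and $\|\dot\zeta-\dot\beta\|\le\mu$ on $[0,1]$ for some $q_0\in\mathbb R^N$.

*Proof.* By translation invariance we may take $q_0=0$. Consider all smooth curves supported in $(0,1)$ and bounded by $\epsilon/2$. At $t=1/2$ they realize every position of norm less than $\epsilon/2$, with every velocity and acceleration. If $I_\theta$ vanishes on all these curves, then $g$ and $M$ vanish on a ball, and $\theta=0$ by analyticity.

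Since $\Theta$ is finite-dimensional, finitely many of the curves already force $\theta=0$. Concatenate them and rescale time to $[0,1]$. Rescaling amounts to multiplying $M$ and $I_\theta$ by positive constants. We thus obtain $\beta$ for which $\theta\mapsto I_\theta[\beta]$ is injective, and hence bounded below.

By (17), $\|I_\theta[\zeta]-I_\theta[\beta]\|$ is at most a constant times $\mu\|\theta\|$ for $\mu\le1$. It suffices to choose $\mu$ small. ∎

*The controller.* Fix $k_\rho>0$. Tests start at times $0=t_1<t_2<\cdots$. On $[t_j,t_{j+1})$ set
$$S_j=\rho(t_j)^{1/7},\qquad b(t)=\beta\big(S_j(t-t_j)\big).$$
With $\hat e$ from (4), define
$$\begin{gathered}x=\hat e+b,\qquad y=y_1+\dot b,\qquad z=y+\phi(x),\\ \tau=\rho^2\phi(x)+\rho y+\rho^{6/7}\operatorname{sg}z.\end{gathered}\tag{18}$$
The remaining rules are as follows.

- Test $j$ is *passed* if, almost everywhere on $[t_j,t_j+1/S_j]$,
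$$\|x\|\le\frac\mu4,\qquad\|y\|\le\frac{\mu S_j}4,\qquad\Big\|\int_{t_j}^t\tau\Big\|\le S_j^2.\tag{19}$$
- During the unit of time following the end of a failed test, $\dot\rho=k_\rho$. At all other times $\rho$ follows (7), with $\mu/4$ in place of $\epsilon$ and $y$ in place of $y_1$.
- The time $t_{j+1}$ is the first $t\ge t_j+2$ with $\int_{t_j}^t\|z\|\ge1$. If there is none, $t_{j+1}=\infty$.

It remains to choose $\rho(0)\ge1$. Put $r=q_d+b$. Since $S_j\le\rho^{1/7}$, we have $\|\dot r\|=O(\rho^{1/7})$ and $\|\ddot r\|=O(\rho^{2/7})$, with constants depending only on $\beta$ and $Q_M$. When $\nu_1=0$,
$$\dot q=\dot r+\phi-z,\qquad\dot x=z-\phi+\dot\delta,\tag{20}$$
where $\delta=\hat e-e$. If also $\|\dot\delta\|\le1$, then for every robot $\theta\in\mathcal R(\Lambda)$ the quantity $h_1$ of (15) satisfies
$$\|h_1\|\le\kappa_1\|\theta\|\rho^{2/7}(1+\|z\|),\tag{21}$$
with $\kappa_1$ depending only on $\Lambda,\beta,Q_M$. We require
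$$\rho(0)^{1/7}\ge\max\{2Q_M/\mu,\ 1+\kappa\kappa_1\}.\tag{22}$$

*Proof of Theorem 9(i).*

**Safety.** Take any robot and any perturbations. The loop has the form (8), with $v=\dot e+\dot b$, $w=\dot\delta$, $\nu=\nu_1$ and $\tau_a=\rho^{6/7}\operatorname{sg}z$. Thus $L=O(\rho^{6/7})$. Tests start at least two time units apart, and Lemma 3 excludes finite escape. The solution is therefore unique and complete.

Suppose that $\rho\to\infty$. Then (10) eventually holds, and Lemma 4 gives $\|v\|+\rho\|x\|\le KW$ for large $t$. The rule (7) is then eventually inactive, so infinitely many tests must fail, and $S_j\to\infty$.

However, the first two conditions in (19) hold for large $j$. During such a test $\|\dot q\|=O(S_j)$, and the test lasts $1/S_j$. Hence
$$\int_{t_j}^t\tau=[M\dot q]_{t_j}^t+\int_{t_j}^t(g-C^T\dot q-d)=O(S_j),$$
so the third condition also holds for large $j$. This contradiction shows that $\rho$ is bounded.

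Lemma 3 now gives safety. As in Proposition 5, $\limsup\|x\|\le\mu/4$. Since $e=x-b-\delta$, (12) follows.

**A passed test bounds the coefficients.** Let the robot $\theta$ belong to $\mathcal R(\Lambda)$, and let the perturbations vanish after a finite time. Then $\delta$ and $\dot\delta$ decay exponentially.

Suppose that there are infinitely many tests. Each failure adds $k_\rho$ to the bounded gain, so all late tests are passed. Choose a passed test $j$ so late that, from $t_j$ on, the perturbations vanish, $\|\delta\|\le\mu/4$ and $\|\dot\delta\|\le1$.

Let $\zeta(t')=q(t_j+t'/S_j)$ and $q_0=q_d(t_j)$. We have $q=q_d+b+\delta-x$ and $\dot q=\dot q_d+\dot b-y$. By (19) and (22),
$$\|\zeta-q_0-\beta\|\le\frac{Q_M}{S_j}+\frac\mu2\le\mu,\qquad\|\dot\zeta-\dot\beta\|\le\frac{Q_M}{S_j}+\frac\mu4\le\mu.$$
For $\theta'=(S_j^2M,g)$, a change of time variable gives
$$I_{\theta'}[\zeta](t')=S_j\int_{t_j}^{t_j+t'/S_j}\tau.$$
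Lemma 10 and (19) now yield
$$\|\theta\|\le\|\theta'\|\le\kappa S_j^3\le\kappa\rho(t)^{3/7}\qquad(t\ge t_j).$$
Combining this with (21) and (22), we obtain
$$\|h_1\|\le(\rho^{6/7}-1)(1+\|z\|)\qquad(t\ge t_j).\tag{23}$$

**Convergence.** For $t\ge t_j$, equations (15) and (18) give
$$M\dot z+Cz=h_1-\rho z-(\rho^2-\rho)\phi-\rho^{6/7}\operatorname{sg}z.$$
Let $V=\frac12z^TMz+(\rho^2-\rho)\Psi(x)$. By (20), the terms in $z^T\phi$ cancel in $\dot V$. Using (3) and (23),
$$\dot V\le-\|z\|+\rho\exp(-t)+\rho^2\|\dot\delta\|+2\rho\dot\rho\,\Psi(x).\tag{24}$$
The last three terms are integrable, because $\rho$ and $x$ are bounded. Hence $z$ is integrable. This contradicts $\int_{t_i}^{t_{i+1}}\|z\|\ge1$ for infinitely many $i$.

There is therefore a last test. After it $b=0$, and the rule for starting tests shows that $z$ is integrable. Since $z$ is eventually Lipschitz, $z\to0$. By (20), $x\to0$. Finally $e=x-\delta\to0$ and $\dot e=z-\phi(x)\to0$. ∎

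### B. Infinite spectrum

We use a small, rapidly varying ripple in the inertia. Exact tracking then requires a large torque, while a robot without the ripple can reproduce the measurements using small perturbations.

*Proof of Theorem 9(ii).* Suppose that a controller is exact on $\mathcal R(\Lambda)$. The class contains the robot $\ddot q=\tau+d$, which we call the *plain* robot.

**Claim.** Take a run of the plain robot on $[0,T)$, with $T<\infty$. Let $H>\|\dot q(T)\|$ and $\eta\in(0,1]$. The run can be continued to a finite time $T'>T$, with perturbations at most $\eta$ on $[T,T')$, so that
$$\|\dot q(T')\|+\sup_{[T,T')}\|\tau\|\ge H-1.$$

The claim implies the theorem. Start with an unperturbed run on $[0,1)$, and apply the claim repeatedly with $H_j\to\infty$ and $\eta_j\downarrow0$. The union of the stages is an unbounded run with bounded perturbations, which we extend by zero if the union has finite length. This contradicts safety.

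**The rippled robot.** For $a\in(0,\frac12]$ and $k\in\Lambda\setminus\{0\}$, put $\omega=\|k\|$ and $u=k/\omega$. Consider the robot in $\mathcal R(\Lambda)$ with
$$\tilde M(q)=I+a\cos(k^Tq)\,uu^T,\qquad\tilde g=0.$$
Denote its position by $\tilde q$. Let $\chi=1+a\cos k^T\tilde q$, $B=\tilde M(\tilde q)^{-1/2}$ and $p=B^{-1}\dot{\tilde q}$. Then $\|B-I\|\le a$.

The directions orthogonal to $u$ move as free unit masses. Along $u$, the undisturbed equation of motion is $\frac d{dt}(\sqrt\chi\,u^T\dot{\tilde q})=u^T\tau/\sqrt\chi$. Thus
$$\dot{\tilde q}=Bp,\qquad\dot p=B\tau.\tag{25}$$

Choose any smooth $\tilde q$ on $[0,T]$ with $\tilde q(T)=q(T)$ and $p(T)=\dot q(T)$. Define the perturbations of the rippled robot on $[0,T)$ so that (1)–(2) hold with the given record. They are bounded, and we set them to zero from $T$ on. This is a run of the rippled robot. It therefore extends to a complete run that satisfies $(E)$, and (25) holds for $t\ge T$.

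Define the continuous function
$$J(t)=\|p(t)\|+\int_{\max\{T,t-1\}}^t\|\tau\|,\qquad t\ge T.$$
It satisfies $J(T)<H$.

**For each $a$, some $k$ forces $J$ to reach $H$.** Choose a sequence in $\Lambda$ along which $\omega\to\infty$ and $u\to u_*$. By the hypothesis on $q_d$ and Assumption 2, there are $v_0>0$, $\ell\in(0,1]$ and arbitrarily late intervals of length $\ell$ on which $|u_*^T\dot q_d|\ge3v_0$. For $k$ far enough along the sequence, $|u^T\dot q_d|\ge2v_0$ on these intervals. By $(E)$, $|u^T\dot{\tilde q}|\ge v_0$ on all sufficiently late ones.

Each such interval contains at least $\omega v_0\ell/\pi-2$ consecutive subintervals on which $\chi$ passes from one extreme to the other. On each subinterval, $\sqrt\chi$ changes by $\sqrt{1+a}-\sqrt{1-a}\ge a$. Hence $\sqrt\chi\,u^T\dot q_d$ changes by at least $2av_0-2Q_M\ell'$, where $\ell'$ is the length of the subinterval.

As $t\to\infty$ with $k$ fixed, $u^Tp=\sqrt\chi\,u^T\dot q_d+o(1)$. Also $\|\dot p\|\le2\|\tau\|$. Summing over the subintervals, the integral of $\|\tau\|$ over the interval is at least
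$$av_0(\omega v_0\ell/\pi-2)-Q_M-o(1).$$
For $\omega$ large this exceeds $H$ on late intervals. Fix such a $k$, and let $T'$ be the first time at which $J=H$.

**The plain robot reproduces this record up to $T'$.** On $[T,T']$, apply the same torque to the plain robot, with the disturbance
$$d=\Delta_0+2\Delta_1,\qquad\text{where }\Delta_0=\tilde q-q,\quad\Delta_1=p-\dot q.$$
By (25),
$$\dot\Delta_0=\Delta_1+(B-I)p,\qquad\dot\Delta_1=-\Delta_0-2\Delta_1+(B-I)\tau,$$
with zero initial values. This is a fixed exponentially stable linear system. Since $J\le H$, the norm of its input has integral at most $2aH$ over every subinterval of $[T,T']$ of length at most one. Hence $\Delta_0,\Delta_1,\dot\Delta_0$ and $d$ are bounded by $K_4aH$, where $K_4$ is an absolute constant. In particular, it does not depend on $k$.

With $\nu_0=-\Delta_0$ and $\nu_1=-\dot\Delta_0$, the two robots have identical records, so we have continued the run of the plain robot. Choose first $a$ with $K_4aH\le\eta$, and then $k$ as above. The perturbations are at most $\eta$. Finally, $J(T')=H$ and $\|\Delta_1\|\le1$ give the claimed inequality. ∎

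The perturbations that break safety in this proof are arbitrarily small. The rippled robots are exactly Lagrangian, and their inertia matrices are arbitrarily close to $I$. Thus neither energy conservation nor the usual condition $\|I-M^{-1}\widehat M\|\le\alpha$, with $\widehat M=I$ and any $\alpha>0$, removes the obstruction.

A complete set of bounds does remove it. If $m_2,c,\Phi$ are known, one can use (18) without tests and choose $\rho(0)$ so large that (23) holds. The same proof then gives safety and, through (24), exact tracking. On an infinite spectrum, uncertainty-aware control is therefore strictly more capable than any bound-free method.

**Corollary 11.** For each $N$, $Q_M$ and $\epsilon,\lambda>0$, a single position and velocity feedback has the following properties on all rigid serial arms with $N$ revolute joints and positive definite inertia, whatever their masses and geometry. It is safe and satisfies (12). If the arm is frictionless, it also achieves $(E)$ whenever the perturbations vanish after a finite time.

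*Proof.* The entries of $M$ and of the gravity torque have degree at most two in each pair $(\cos q_i,\sin q_i)$ [23]. Apply Theorem 9(i) with $\Lambda=\{-2,\dots,2\}^N$. ∎

## V. Conclusions

We studied tracking when neither the uncertainty nor the sensor noise has a known bound. For trigonometric model classes, position and velocity sensors, and references that keep moving in every direction, safety is compatible with recovering exact tracking if and only if the spectrum is finite. Without structure, an acceleration sensor with any bounded noise restores exact tracking. A velocity sensor alone gives any prescribed position accuracy, up to the noise terms in (12), with torque of optimal order.

The results concern continuous-time control with ideal actuators, and we report no simulations. The controller of Theorem 9(i) establishes existence: its initial gain has not been optimized, and its test motions are small but fast. We leave open the criterion for nonstationary kernels, the finite-spectrum problem with position sensing only, and goal $(V_\epsilon)$ on infinite spectra when disturbances are transient.

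## References

[1] B. Siciliano, L. Sciavicco, L. Villani, G. Oriolo, *Robotics: Modelling, Planning and Control*, Springer, 2009.

[2] M. Corless, G. Leitmann, "Adaptive control of systems containing uncertain functions and unknown functions with uncertain bounds," *J. Optim. Theory Appl.*, 1983.

[3] A. Ilchmann, E. P. Ryan, "Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise," *Automatica*, 1994.

[4] T. Berger, A. Ilchmann, E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, 2021.

[5] H. Obeid, L. Fridman, S. Laghrouche, M. Harmouche, "Barrier function-based adaptive sliding mode control," *Automatica*, 2018.

[6] I. Karafyllis, M. Krstic, "Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties," arXiv:2311.07938.

[7] I. Karafyllis, M. Krstic, "DADS under unknown input coefficients," arXiv:2510.04117.

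[8] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis, K. P. Valavanis, "On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems," arXiv:2611.35947.

[9] M. Abdelwahab, G. Giacomuzzo, A. Dalla Libera, R. Carli, "Adaptive robust controller for handling unknown uncertainty of robotic manipulators," arXiv:2406.14338.

[10] G. Giacomuzzo, M. Abdelwahab, M. Calì, A. Dalla Libera, R. Carli, "A robust controller based on Gaussian processes for robotic manipulators with unknown uncertainty," arXiv:2507.11170.

[11] P. A. Ioannou, J. Sun, *Robust Adaptive Control*, Prentice Hall, 1996.

[12] C. E. Rohrs, L. Valavani, M. Athans, G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Autom. Control*, 1985.

[13] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: performance limitations and some remedies," *Kybernetika*, 1997.

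[14] L.-L. Xie, L. Guo, "How much uncertainty can be dealt with by feedback?," *IEEE Trans. Autom. Control*, 2000.

[15] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740.

[16] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, 2023.

[17] S. Hara, Y. Yamamoto, T. Omata, M. Nakano, "Repetitive control system: a new type servo system for periodic exogenous signals," *IEEE Trans. Autom. Control*, 1988.

[18] W. T. Higgins, "A comparison of complementary and Kalman filtering," *IEEE Trans. Aerosp. Electron. Syst.*, 1975.

[19] L. L. Whitcomb, A. A. Rizzi, D. E. Koditschek, "Comparative experiments with a new adaptive controller for robot arms," *IEEE Trans. Robot. Autom.*, 1993.

[20] J.-J. E. Slotine, W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, 1987.

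[21] P. Hsu, M. Bodson, S. Sastry, B. Paden, "Adaptive identification and control for manipulators without using joint accelerations," *Proc. IEEE ICRA*, 1987.

[22] A. Ilchmann, E. P. Ryan, P. Townsend, "Tracking with prescribed transient behavior for nonlinear systems of known relative degree," *SIAM J. Control Optim.*, 2007.

[23] A. Dalla Libera, R. Carli, "A data-efficient geometrically inspired polynomial kernel for robot inverse dynamic," *IEEE Robot. Autom. Lett.*, vol. 5, no. 1, pp. 24–31.

[24] G. Giacomuzzo, R. Carli, D. Romeres, A. Dalla Libera, "A black-box physics-informed estimator based on Gaussian process regression for robot inverse dynamics identification," *IEEE Trans. Robot.*, 2024.
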